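# No More Error Recursions: A Short Proof of the Simulation Lemma for Online Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang et al. (2022) bound the error made when an online reinforcement learning agent is evaluated in a learned model, and deduce a guarantee for hyperparameters selected in that model. We give a short proof of their simulation lemma, in a sharper form that is tight. The proof adds the reward *missed* in the environment to the reward *earned* in the model. A one-line inequality, used once per transition, bounds this sum from below. We then turn to the selection guarantee, which is false as printed when there are many candidates. We prove a corrected guarantee, which implies the printed one for up to $1+16/\delta$ candidates at confidence $1-\delta$.

## 1 Introduction

Hyperparameters for a reinforcement learning (RL) agent often cannot be tested on the system where the agent will run. Wang et al. (2022) propose testing them in a *calibration model* learned from logged data, an approach since applied to a water treatment plant (Coblin et al., 2026).

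Their analysis has two parts. Suppose that rewards lie in $[0,r_{\max}]$, that the agent learns for $T$ steps, and that the model has reward error $\varepsilon_r$ and $\ell_1$ transition error $\varepsilon_p$. Their Theorem 1, the Simulation Lemma for Online Learners, compares the values of a history dependent policy $\pi$ in the environment and in the model:

$$|V^\pi-\hat V^\pi|\le \varepsilon_rT+\frac{\varepsilon_p r_{\max}T^2}{2}. \tag{1}$$

Their Theorem 2 compares the best hyperparameters $\lambda^*$ with the hyperparameters $\tilde\lambda$ that score highest over $n$ simulated runs. It asserts that, with probability $1-\delta$,

$$V^{\pi_{\lambda^*}}-V^{\pi_{\tilde\lambda}}\le 2\varepsilon_rT+\varepsilon_p r_{\max}T^2+r_{\max}T\sqrt{\frac{2\ln(4/\delta)}{n}}. \tag{2}$$

The usual proofs of bounds like (1) work with a difference of two expectations. The two terms have opposite signs, so the difference is split into pieces that are estimated separately. We replace the true reward $r$ by the missed reward $r_{\max}-r$. The difference then becomes a sum of two nonnegative terms, and any probability mass on which the environment and the model disagree can be discarded.

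In this paper, we first use this observation to prove (1), with a smaller right-hand side, and then derive the selection guarantee. Two qualifications are needed, and we show by example that neither can be avoided.

- Like the original proof, we take histories to consist of states and actions. If the policy can also read the model's inexact rewards, then (1) is false. The same proof gives a corrected bound for such policies.
- Inequality (2) is false for general hyperparameter sets $\Lambda$. We prove a bound with the necessary logarithmic dependence on $|\Lambda|$, and recover (2) whenever $|\Lambda|\le 1+16/\delta$.

## 2 Related Proof Strategies

The simulation lemma is due to Kearns & Singh (2002). Its standard proof, which Wang et al. (2022) follow, subtracts two Bellman equations and inserts a cross term. It then bounds the continuation value, applies Hölder's inequality, and unrolls a recursion for the error. Recent treatments arrange these steps as a telescoping sum (Belomestny et al., 2026, Lemma 4; Dann et al., 2026, Lemma 12). Our proof has no cross term and needs no upper bound on continuation values.

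The closest work is by Lobel & Parr (2024), who found the tight form of the lemma. Their finite-horizon result, applied with histories as states, gives the bound in our Theorem 1, so the bound itself is not new. Their proof has two stages. An induction first controls the overlap of the two state distributions at time $t$, using machinery that they also attribute to Jiang et al. (2016). The value gap is then split into three inner products, of which one is dropped and two are bounded by Hölder's inequality. We use only the overlap of a single transition. We do not compare the distributions at time $t$ or split the value gap.

Another short route is coupling, in which the two processes are run together until they first disagree (Roberts & Rosenthal, 2013; Abate et al., 2014). This also starts from the overlap of a single transition. A complete proof must then extend the overlap to a maximal coupling, build a joint process, verify its marginals, and treat agreement and disagreement separately. Our proof needs none of these further steps. It also applies on spaces where maximal couplings may not exist (Section 6.2).

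Finally, both inequalities that we use are classical. Inequality (3) below is the one behind Le Cam's lower bound on the sum of the two error probabilities of a test (see Tsybakov, 2009, Chapter 2). The concentration step in Theorem 2 is the pairwise comparison used for uniform sampling in bandits (Bubeck et al., 2011, Proposition 1). Our contribution is to notice that iterating (3) on missed and earned reward proves the whole simulation lemma.

## 3 Problem Formulation

The environment has states $\mathcal S$, actions $\mathcal A$, a start state $s_0$, transition probabilities $P$, and deterministic rewards $r(s,a)\in[0,r_{\max}]$. The model has the same states, actions and start state, with transition probabilities $\hat P$ and rewards $\hat r(s,a)\in[0,r_{\max}]$. We assume that for all $(s,a)$,

$$\|P(\cdot\mid s,a)-\hat P(\cdot\mid s,a)\|_1\le\varepsilon_p,\qquad |r(s,a)-\hat r(s,a)|\le\varepsilon_r.$$

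These errors never exceed $2$ and $r_{\max}$ respectively, so we may take $\varepsilon_p\le2$ and $\varepsilon_r\le r_{\max}$. As in Wang et al. (2022), we write expectations as sums. Section 6.2 covers general spaces.

A history dependent policy $\pi$ draws $a_t$ from $\pi_t(\cdot\mid h_t)$, where $h_t=(s_0,a_0,\dots,s_t)$. Interaction is either continuing or divided into episodes of a fixed length. In the episodic case, both the environment and the model reset to $s_0$ after each episode. Writing $\mathbb E$ and $\hat{\mathbb E}$ for expectations in the environment and the model, the two values are

$$V^\pi=\sum_{t=0}^{T-1}\mathbb E\,[r(S_t,A_t)],\qquad \hat V^\pi=\sum_{t=0}^{T-1}\hat{\mathbb E}\,[\hat r(S_t,A_t)].$$

We write $v_{\max}=Tr_{\max}$ and $q=1-\varepsilon_p/2$, with the convention $0^0=1$.

## 4 Bounding the Error using Missed Reward

This section contains the two main proofs. The first concerns a single learner, and the second a choice among several.

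### 4.1 Evaluating an Online Learner

**Theorem 1 (Simulation Lemma for Online Learners).** *For every history dependent policy $\pi$,*

$$|V^\pi-\hat V^\pi|\;\le\;B:=\sum_{t=0}^{T-1}\big[r_{\max}-q^t(r_{\max}-\varepsilon_r)\big]\;\le\;\varepsilon_rT+\frac{\varepsilon_pr_{\max}T(T-1)}{4}.$$

*In particular, (1) holds.*

*Proof.* Let $\mu,\nu$ be distributions with $\|\mu-\nu\|_1\le\varepsilon_p$, and let $f,g\ge0$ be functions with $f+g\ge c\ge0$. Since $\min(\mu,\nu)=\frac12(\mu+\nu-|\mu-\nu|)$ has total mass at least $q$,

$$\sum\mu f+\sum\nu g\;\ge\;\sum\min(\mu,\nu)\,(f+g)\;\ge\;qc. \tag{3}$$

Fix $t$, and regard $f=r_{\max}-r(s_t,a_t)$ and $g=\hat r(s_t,a_t)$ as functions of the path $(s_0,a_0,\dots,s_t,a_t)$. They are nonnegative, and $f+g\ge r_{\max}-\varepsilon_r$ everywhere.

Average out $a_t,s_t,\dots,a_1,s_1,a_0$ in that order, each given the variables preceding it on the path. Use the environment for $f$ and the model for $g$. Both functions stay nonnegative. An action has the same distribution on both sides, so averaging over it preserves the lower bound on $f+g$. By (3), averaging over a state preserves $q$ times that bound. There are $t$ states to average over, so we end with

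$$r_{\max}-\mathbb E\,[r(S_t,A_t)]+\hat{\mathbb E}\,[\hat r(S_t,A_t)]\;\ge\;q^t(r_{\max}-\varepsilon_r).$$

Summing over $t$ gives $V^\pi-\hat V^\pi\le B$, and exchanging the environment and the model gives $\hat V^\pi-V^\pi\le B$. Finally, $1-t\varepsilon_p/2\le q^t\le1$, so the term of $B$ with index $t$ is at most $\varepsilon_r+t\varepsilon_pr_{\max}/2$. ∎

Episodes need no separate treatment, because at a reset (3) applies with $\mu=\nu$.

The bound $B$ is attained in the continuing setting, by an example of Lobel & Parr (2024). The environment stays at $s_0$ and pays $r_{\max}$. The model pays $r_{\max}-\varepsilon_r$ at $s_0$, and with probability $\varepsilon_p/2$ moves to a second state, which is absorbing and pays zero in both. Then $V^\pi=v_{\max}$ and $\hat V^\pi=\sum_{t<T}q^t(r_{\max}-\varepsilon_r)$.

### 4.2 Selecting Hyperparameters

Let $\Lambda$ contain $m\ge2$ hyperparameter settings. Setting $\lambda$ defines a policy $\pi_\lambda$, whose two values we abbreviate to $V_\lambda$ and $\hat V_\lambda$. Each setting is run $n$ times in the model, with all runs independent, and $\tilde V_\lambda$ is its average total reward. Let $\tilde\lambda$ maximize $\tilde V_\lambda$, and let $\lambda^*$ be a fixed maximizer of $V_\lambda$.

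We use one external result (Hoeffding, 1963, Theorem 2). If $D$ is a sum of $N$ independent random variables, each confined to an interval of length $\ell$, then $\Pr(D-\mathbb ED\ge\alpha)\le\exp(-2\alpha^2/(N\ell^2))$ for all $\alpha>0$.

**Theorem 2.** *For every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$V_{\lambda^*}-V_{\tilde\lambda}\;\le\;2B+v_{\max}\sqrt{\frac{\ln((m-1)/\delta)}{n}}.$$

*In particular, (2) holds whenever $m\le1+16/\delta$.*

*Proof.* Call the last term $\alpha$. For $\lambda\ne\lambda^*$, the difference $\tilde V_\lambda-\tilde V_{\lambda^*}$ is a sum of $2n$ independent variables, each confined to an interval of length $v_{\max}/n$. It exceeds its mean by $\alpha$ or more with probability at most $\exp(-n\alpha^2/v_{\max}^2)=\delta/(m-1)$. So with probability at least $1-\delta$,

$$\tilde V_\lambda-\tilde V_{\lambda^*}\;\le\;\hat V_\lambda-\hat V_{\lambda^*}+\alpha\;\le\;V_\lambda-V_{\lambda^*}+2B+\alpha\qquad\text{for all }\lambda\in\Lambda,$$

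where the second inequality is Theorem 1. At $\lambda=\tilde\lambda$ the left side is nonnegative, which proves the bound. If $m\le1+16/\delta$, then $\ln((m-1)/\delta)\le2\ln(4/\delta)$, and (2) follows. ∎

At $\delta=0.05$, this recovers (2) for up to 321 settings. The largest grid used by Wang et al. (2022) has 54.

Independence between different settings can be dropped, for example when they share random seeds. In that case, apply Hoeffding's inequality to the lower tail of $\tilde V_{\lambda^*}$ and the upper tail of every other estimate, each at level $\delta/m$. The last term in the bound becomes $v_{\max}\sqrt{2\ln(m/\delta)/n}$.

## 5 Two Failure Cases

We now show that both qualifications in the introduction are needed. In each example $r_{\max}=1$.

### 5.1 When There Are Many Hyperparameter Settings

The original proof of (2) applies Hoeffding's inequality to $\tilde\lambda$ as if it were fixed, although $\tilde\lambda$ is chosen using the same runs. The statement itself fails for this reason.

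Take $T=2$ and an exact model, with reward zero on the first step. One safe action leads to a state paying $3/4$. Each of $2^n$ risky actions leads to a state paying $1$ or a state paying $0$, with equal probability. Let $\Lambda$ have one setting for each first action, so that $m=2^n+1$.

Some risky setting earns $1$ in all $n$ of its runs with probability

$$1-(1-2^{-n})^{2^n}\ge1-1/e>1/2.$$

When this happens a risky setting is selected, and the loss is $1/4$. The right side of (2) is $2\sqrt{2\ln(4/\delta)/n}$, which is below $1/4$ once $n>128\ln(4/\delta)$. Thus (2) fails for every $\delta\le1/2$ and all large $n$. Since $n=\log_2(m-1)$ here, the logarithm in Theorem 2 cannot be replaced by any function that is $o(\ln m)$ for fixed $\delta\le 1/2$.

### 5.2 When the Learner Reads the Rewards

Wang et al. (2022) first define histories to include rewards, and then drop the rewards in their proof because they are deterministic. This is valid within one MDP. When $r\ne\hat r$, however, a learner can use the rewards to tell the model from the environment.

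Take $T\ge2$, $\varepsilon\in(0,1)$, one state, and two actions $a$ and $b$. Let $r(a)=1$, $\hat r(a)=1-\varepsilon$ and $r(b)=\hat r(b)=0$, so that $\varepsilon_p=0$ and $\varepsilon_r=\varepsilon$. The learner first plays $a$. It keeps playing $a$ if the first reward was exactly $1$, and otherwise switches to $b$ permanently. Its values are $T$ in the environment and $1-\varepsilon$ in the model. The gap $T-1+\varepsilon$ exceeds the bound $\varepsilon T$ in (1).

## 6 Moving Beyond the Basic Setting

The proof of Theorem 1 compares only one pair of conditional distributions at a time. This gives two extensions with almost no further work.

### 6.1 Learners that Read the Rewards

A learner that reads rewards induces two policies on state-action histories. Filling in the rewards with $r$ gives the policy $\pi$ that it follows in the environment. Filling them in with $\hat r$ gives the policy $\hat\pi$ that it follows in the model. Define

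$$\varepsilon_\pi=\sup_{t<T,\;h_t}\|\pi_t(\cdot\mid h_t)-\hat\pi_t(\cdot\mid h_t)\|_1\in[0,2].$$

**Theorem 3.** *Let $B'$ be defined like $B$, with $q$ replaced by $q'=(1-\varepsilon_p/2)(1-\varepsilon_\pi/2)$. Then*

$$|V^\pi-\hat V^{\hat\pi}|\;\le\;B'\;\le\;\varepsilon_rT+\frac{(\varepsilon_p+\varepsilon_\pi)\,r_{\max}T(T-1)}{4}.$$

*Proof.* Repeat the proof of Theorem 1, applying (3) also to the actions $a_t,\dots,a_1$, with $\varepsilon_\pi$ in place of $\varepsilon_p$. Each contributes a factor $1-\varepsilon_\pi/2$. The action $a_0$ contributes no factor, because it precedes all rewards and so $\pi_0=\hat\pi_0$. The second inequality follows as before from $q'\ge1-(\varepsilon_p+\varepsilon_\pi)/2$. ∎

If $\hat r=r$, then $\varepsilon_\pi=0$, and (1) holds for every learner that reads rewards. At the other extreme, the example in Section 5.2 has $\varepsilon_\pi=2$ and attains $B'=T-1+\varepsilon$. The displayed bound in Theorem 2 carries over with $B'$ in place of $B$, using the largest $\varepsilon_\pi$ among the candidates.

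### 6.2 General State and Action Spaces

The theorems hold on arbitrary measurable spaces, with measurable rewards and with transitions and policies given by probability kernels. To prove (3) there, replace $\mu$ and $\nu$ by their densities with respect to $\mu+\nu$, and sums by integrals. We apply (3) separately at each fixed history, so $\min(\mu,\nu)$ need not depend measurably on the history. Only the averages of $f$ and $g$ pass to the next step, and these are measurable because they are integrals against kernels.

This marks a concrete difference from coupling. Abate et al. (2014, Theorem 2) consider two processes whose conditional distributions at step $k$ differ by at most $c_k\le2$ in total variation norm, which is the $\ell_1$ norm in the discrete case. Using a coupling on Borel spaces, they show that the laws $\mathsf P,\hat{\mathsf P}$ of a finite path satisfy

$$\|\mathsf P-\hat{\mathsf P}\|\le2-2\prod_k(1-c_k/2).$$

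In Section 4 of the arXiv version they ask whether this holds on arbitrary measurable spaces. It does. For any event $E$, start our argument from $f=1-\mathbf 1_E$ and $g=\mathbf 1_E$. It gives $1-\mathsf P(E)+\hat{\mathsf P}(E)\ge\prod_k(1-c_k/2)$, and the norm equals $2\sup_E(\mathsf P(E)-\hat{\mathsf P}(E))$. We do not know whether this answer has been recorded elsewhere.

## 7 Conclusion

We proved the simulation lemma for online learners, in its tight form, by applying one inequality repeatedly to the sum of missed and earned reward. The guarantee for hyperparameter selection then follows from Hoeffding's inequality and a union bound. That guarantee must depend on the number of candidates. When the model's rewards are inexact, it must also depend on how strongly the learner reacts to them. Bounding this sensitivity $\varepsilon_\pi$ for specific agents, such as softmax Expected Sarsa, is a question we have not addressed.
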